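\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ne}{\mathcal{N}_\epsilon}

\begin{document}

\title{Whittle's index in the approximate pilot allocation model: a short proof of asymptotic optimality near a non-degenerate equilibrium and under recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the allocation of pilots to users with Markovian fading channels, in the approximate model with truncated belief states of Larra\~naga, Assaad, Destounis and Paschos. Their main result is that Whittle's index policy is asymptotically optimal in the many users regime: locally, from initial states near the equilibrium of the relaxed problem, and globally, under a recurrence assumption. We give a short, self-contained proof of both statements. Like the original proof, it assumes that the optimal relaxed policy randomizes, which excludes finitely many values of the ratio of pilots to users. It uses an explicit solution of the Bellman equation, one induction and Hoeffding's inequality, and it needs neither eigenvalues nor convergence to the equilibrium. It covers any finite number of user classes and, under the recurrence assumption, gives an exponentially small optimality gap. For the excluded ratios we show that the local statement can fail, and that the global statement still holds with two classes.
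\end{abstract}

\section{Introduction}

A base station with many antennas can serve its users efficiently only if it knows their channels. In time division duplex systems it learns them from uplink pilots, and there are usually fewer pilots than users. Since channels have memory, an old measurement keeps part of its value. The base station must therefore decide in each slot whose measurement to refresh.

With Markovian channels this is a restless bandit problem. The usual heuristic, due to Whittle~\cite{Whi88}, enforces the pilot constraint only on average, derives from this relaxation an index for each belief state, and gives the pilots to the users of highest index. We call it Whittle's index policy ($WIP$).

Larra\~naga et al.~\cite{LADP} studied $K$-state channels through an approximation in which each new measurement is drawn from the steady-state law of the channel. For two classes of users and a truncated belief space, they state that $WIP$ is asymptotically optimal when started near the relaxed equilibrium~\cite[Prop.~3]{LADP}, and from every initial state under a recurrence assumption~\cite[Prop.~4]{LADP}. Their proof follows Ouyang et al.~\cite{OES}. It linearizes a fluid system, computes its eigenvalues, compares the stochastic system with the fluid one, and constructs paths that identify the recurrent class. It then refers to~\cite{OES} for the concentration of the stationary law.

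Related results also rest on convergence to the equilibrium. Weber and Weiss~\cite{WW90} assume a global attractor. Gast et al.~\cite{GGY} obtain an exponential rate when the attractor is uniform and non-singular. Hong et al.~\cite{HXCW24} obtain this rate for a different policy, under aperiodic unichain, non-degeneracy and eigenvalue conditions. The closest works concern the age of information. Maatouk et al.~\cite{MKAE} observe that near the equilibrium all classes but one evolve autonomously, and use this to bound a spectral radius. Kriouile et al.~\cite{KAM} express the unscheduled populations through the previously scheduled ones, and use this to prove convergence in certain two-class systems.

We use both of these observations, but we do not prove convergence, which is unnecessary and can fail in the present model. The reason is that $WIP$ loses nothing against the relaxation as long as it selects everybody above the relaxed threshold and nobody below it. It is therefore enough to keep two population counts below two fixed levels. Our contributions, all for the truncated approximation of~\cite{LADP}, are as follows.
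\begin{itemize}
\item We solve the average reward Bellman equation explicitly. This gives the threshold structure, indexability and the index at once.
\item We prove local asymptotic optimality for any finite number of classes, assuming as in~\cite{LADP} that the relaxed policy randomizes (Theorem~\ref{th:local}).
\item Adding the recurrence assumption of~\cite{OES}, we deduce global asymptotic optimality with an exponentially small gap (Theorem~\ref{th:global}).
\item We examine the case without randomization, which the proof in~\cite{LADP} excludes. The local statement can then fail. With two classes, the global statement remains true under the recurrence assumption.
\end{itemize}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:index} derives the index, and Section~\ref{sec:opt} contains the optimality results. The two theorems rest on three lemmas, the last of which is proved in Appendix~\ref{app:key}. Appendices~\ref{app:boundary} and~\ref{app:example} concern only the case without randomization.

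\section{Model Description}\label{sec:model}

There are $N$ users and $\lambda N$ pilots, with $0<\lambda<1$; the cases $\lambda=0$ and $\lambda=1$ are trivial. The users form finitely many classes, and class $c$ contains a fraction $\delta_c>0$ of them. Throughout, $N$ ranges over the values for which $\lambda N$ and all $\delta_cN$ are integers.

A class-$c$ user is in belief state $(c,k,\tau)$ if its channel was last measured $\tau$ slots ago and found in state $k$. We call $\tau$ the \emph{age}. Beyond age $\overline\tau$ the belief is replaced by the steady-state belief $s_c$, to which we assign age $\overline\tau+1$. Thus the state space is $\Pi=\bigcup_c\Pi_c$, where
\[
\Pi_c=\{(c,k,\tau):1\le k\le K,\ 1\le\tau\le\overline\tau\}\cup\{s_c\}.
\]
A user in state $x$ that gets no pilot (action $0$) moves to $x^+$, where $(c,k,\tau)^+=(c,k,\tau+1)$ for $\tau<\overline\tau$ and $(c,k,\overline\tau)^+=s_c^+=s_c$. A class-$c$ user that is \emph{selected} for a pilot (action $1$) moves to $(c,k,1)$ with probability $p_k^c$, independently of the past and of the other users. Here $p^c$ is the steady-state law of its channel. This is the model of~\cite[Sec.~V]{LADP}.

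For $x\in\Pi_c$ the mean rewards are $R(x,1)=R_c^1$ and $R(x,0)=R_c^1-\ell(x)$, so $\ell(x)$ is the throughput lost by not measuring the channel. The following is Assumption A2 of~\cite{LADP}, with $s_c$ as the oldest belief. It is in force throughout.

\begin{assumption}\label{as:mono}
$0\le\ell(x)\le\ell(x^+)$ for all $x\in\Pi$.
\end{assumption}

\subsection{Throughput maximization problem}

Let $x_n(t)$ and $a_n(t)$ be the state and action of user $n$ in slot $t$, and let $Y_x(t)$ be the fraction of all users that are in state $x$. For a vector $y$ on $\Pi$ we write $y(S)=\sum_{x\in S}y_x$ and $\|y\|=\sum_x|y_x|$. Let $\Y$ be the set of $y\ge0$ with $y(\Pi_c)=\delta_c$ for all $c$. The system state $Y(t)$ lies in the set $\Y_N$ of those $y\in\Y$ for which $Ny$ has integer entries.

For a policy $\phi$ and an initial state $y\in\Y_N$ define
\[
R_T^{N,\phi}(y)=\frac1T\,\E_y\sum_{t=0}^{T-1}\sum_{n=1}^NR(x_n(t),a_n(t)),
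\qquad
A_T=\frac1{NT}\,\E_y\sum_{t=0}^{T-1}\sum_{n=1}^Na_n(t).
\]
The goal is to maximize $R^{N,\phi}(y)=\liminf_{T\to\infty}R_T^{N,\phi}(y)$ subject to $\sum_na_n(t)\le\lambda N$ in every slot. The \emph{relaxed problem} only requires $\liminf_{T\to\infty}A_T\le\lambda$.

\section{Lagrangian relaxation and Whittle's index}\label{sec:index}

If the pilot constraint is replaced by a charge $w$ for each pilot, or equivalently by a subsidy $w$ for passivity, the users decouple. In this section we solve the resulting problem for one user.

\subsection{Indexability and Whittle's index}

Write $(z)_+=\max\{z,0\}$ and define
\begin{equation}\label{eq:index}
F_c(z)=z+\sum_{k=1}^Kp_k^c\sum_{\tau=1}^{\overline\tau}\big(z-\ell(c,k,\tau)\big)_+,
\qquad
W(x)=F_c(\ell(x))\quad\text{for }x\in\Pi_c.
\end{equation}
Each $F_c$ is an increasing bijection of $\mathbb R$, and $0\le W(x)\le W(x^+)$.

\begin{lemma}\label{lem:bellman}
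For every $w\in\mathbb R$ there are numbers $g_c$ and functions $V\ge0$ and $\Delta\ge0$ such that
\begin{equation}\label{eq:bellman}
R(x,a)-wa+\E[V(x')\mid x,a]=g_c+V(x)-\Delta(x,a)
\end{equation}
for $x\in\Pi_c$ and $a\in\{0,1\}$, where $x'$ is the next state. Moreover,
\[
\Delta(x,0)=0\iff W(x)\le w,\qquad \Delta(x,1)=0\iff W(x)\ge w.
\]
\end{lemma}

\begin{proof}
Fix $c$, let $z=\min\{F_c^{-1}(w),\ell(s_c)\}$, and set
\[
g_c=R_c^1-z,\qquad V(s_c)=0,\qquad V(c,k,\tau)=\sum_{i=\tau}^{\overline\tau}\big(z-\ell(c,k,i)\big)_+.
\]
Then $V(x)-V(x^+)=(z-\ell(x))_+$ on $\Pi_c$, and $\sum_kp_k^cV(c,k,1)=F_c(z)-z$. Hence \eqref{eq:bellman} holds with
\[
\Delta(x,0)=(\ell(x)-z)_+,\qquad \Delta(x,1)=V(x)+w-F_c(z).
\]
If $w\le W(s_c)$, then $F_c(z)=w$. The first expression vanishes exactly when $\ell(x)\le z$. By Assumption~\ref{as:mono}, the second vanishes exactly when $\ell(x)\ge z$. Applying $F_c$ gives the claim. If $w>W(s_c)$, then $z=\ell(s_c)$, and every $x\in\Pi_c$ has $W(x)<w$ and $\Delta(x,0)=0<\Delta(x,1)$.
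\end{proof}

Since $\min_a\Delta(x,a)=0$, the pair $(g_c,V)$ solves the Bellman equation, and action $0$ is optimal exactly on $\{x:W(x)\le w\}$. This set has threshold form in the age and grows with $w$. So the users are indexable and $W$ is Whittle's index. Written in terms of rewards, \eqref{eq:index} is the formula of~\cite[Cor.~1]{LADP} on the truncated space. For the indexability of more general bandits that restart when selected, see Akbarzadeh and Mahajan~\cite{AM}.

\subsection{Whittle's index policy}

We order the states by index, then by age, and then by any fixed rule. This gives a total order $\prec$ in which $x\prec x^+$ unless $x$ is a steady-state belief. In particular, $s_c$ is the highest state of $\Pi_c$.

\begin{definition}
In each slot, $WIP$ selects $\lambda N$ users whose states are highest for $\prec$.
\end{definition}

Under $WIP$ the process $Y(t)$ is a finite Markov chain, so the $\liminf$ defining $R^{N,WIP}(y)$ is a limit.

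\section{Asymptotic optimality in the many users setting}\label{sec:opt}

We first solve the relaxed problem and bound the loss of $WIP$ by the number of users that it puts on the wrong side of the relaxed threshold. We then show that, starting near the equilibrium, there are typically no such users for an exponentially long time. Both optimality results follow from this.

\subsection{The relaxed policy and the loss of $WIP$}

Given $x^*\in\Pi$ and $\rho\in(0,1]$, put $H=\{x:x\succ x^*\}$ and $L=\{x:x\prec x^*\}$. Consider the policy that selects every user in $H$, no user in $L$, and each user in $x^*$ independently with probability $\rho$. Each user is then a Markov chain with a single recurrent class. Indeed, if $s_c$ is never selected, then no state of $\Pi_c$ is, and $s_c$ absorbs. Otherwise the user is eventually selected from any state, and restarts with law $p^c$. Let $\theta\in\Y$ be the vector whose restriction to $\Pi_c$ is $\delta_c$ times the stationary law.

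We fix $x^*$ and $\rho$ such that
\begin{equation}\label{eq:budget}
\theta(H)+\rho\,\theta_{x^*}=\lambda,\qquad\theta_{x^*}>0,
\end{equation}
and call the resulting policy $REL$. To see that they exist, raise the selection probabilities from $0$ to $1$, one state at a time in decreasing order. Being unique, the stationary laws vary continuously, and the selected fraction goes from $0$ to $1$. Stop when it first equals $\lambda$. Then $\theta_{x^*}>0$, since otherwise a smaller $\rho$ would give the same $\theta$ and the same fraction. Each $x^*$ gives one value of $\lambda$ when $\rho=1$, so $\rho<1$ for all but finitely many $\lambda$.

From now on $g_c$, $V$ and $\Delta$ are those of Lemma~\ref{lem:bellman} for $w=W^*:=W(x^*)\ge0$. Let $B$ be the largest value taken by $V$ or $\Delta$, and let $R^{REL}=\sum_c\delta_cg_c+\lambda W^*$. None of these depends on $N$. In system state $y$, the fraction of users that $WIP$ leaves unselected in $H$ or selects in $L$ is
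\[
d(y)=\big(y(H)-\lambda\big)_++\big(y(L)-(1-\lambda)\big)_+\in[0,1].
\]
Let $\Ne=\{y\in\Y:\|y-\theta\|\le\epsilon\}$. Under $WIP$, define
\[
D_T(y)=\E_y\sum_{t=0}^{T-1}d(Y(t)),\qquad
m_N(\epsilon)=\max_{y\in\Y_N}\E_y\inf\{t\ge0:Y(t)\in\Ne\}.
\]

\begin{lemma}\label{lem:loss}
The relaxed problem has optimal value $NR^{REL}$, attained by $REL$. For all $y\in\Y_N$ and $T\ge1$,
\begin{equation}\label{eq:finite}
\left|\frac{R_T^{N,WIP}(y)}N-R^{REL}\right|\le\frac BT\big(1+D_T(y)\big).
\end{equation}
For every $\epsilon>0$ with $m_N(\epsilon)<\infty$ we also have
\begin{equation}\label{eq:infinite}
0\le R^{REL}-\frac{R^{N,WIP}(y)}N\le\frac BT\Big(m_N(\epsilon)+\max_{y'\in\Ne\cap\Y_N}D_T(y')\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use the standard telescoping argument. Summing \eqref{eq:bellman} over users and slots gives, for any policy $\phi$,
\begin{equation}\label{eq:identity}
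\frac{R_T^{N,\phi}(y)}N=R^{REL}+W^*(A_T-\lambda)
-\frac1{NT}\,\E_y\sum_{t<T}\sum_n\Delta(x_n(t),a_n(t))
+\frac1{NT}\,\E_y\sum_n\big[V(x_n(0))-V(x_n(T))\big].
\end{equation}
The last term is at most $B/T$ in absolute value. Since $W^*\ge0$ and $\Delta\ge0$, no policy with $\liminf A_T\le\lambda$ earns more than $NR^{REL}$. By Lemma~\ref{lem:bellman}, $\Delta$ can be positive only for an unselected user in $H$ or a selected user in $L$. Under $REL$ there are none and $A_T\to\lambda$, so $REL$ attains the bound. Under $WIP$ there are $Nd(Y(t))$ of them and $A_T=\lambda$, which gives \eqref{eq:finite}.

Let $D$ denote the expression in parentheses in \eqref{eq:infinite}. Since $0\le d\le1$, the strong Markov property at the first visit to $\Ne$ gives $D_T(y)\le D$ for every $y\in\Y_N$. The Markov property then gives $D_{jT}(y)\le jD$. Apply \eqref{eq:finite} with horizon $jT$ and let $j\to\infty$.
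\end{proof}

Every policy that respects the pilot constraint is feasible for the relaxed problem. To prove $WIP$ asymptotically optimal it therefore suffices to show that its reward per user tends to $R^{REL}$.

\subsection{Local asymptotic optimality}

The idea of the next lemma is as follows. While $d(Y(t))=0$, the users outside the class of $x^*$ follow independent Markov chains, and a Markov chain does not amplify an initial error. The class of $x^*$ receives the remaining pilots. Its populations up to the threshold are delayed copies of its recent restarts, so errors do not accumulate there either. The details are in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Assume $\rho<1$ and let
\begin{equation}\label{eq:eps}
\epsilon=\frac{\min\{\rho,1-\rho\}\,\theta_{x^*}}{3K\overline\tau+2}.
\end{equation}
Under $WIP$, for all $y\in\Ne\cap\Y_N$ and $T\ge1$,
\[
\mathbb P_y\big(d(Y(t))>0\text{ for some }t<T\big)\le2(K+1)\,T\,e^{-2\epsilon^2N}.
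\]
\end{lemma}

We can now prove the local result, Proposition~3 of~\cite{LADP}.

\begin{theorem}[Local optimality]\label{th:local}
Assume $\rho<1$ and let $\epsilon$ be given by \eqref{eq:eps}. For all $y\in\Ne\cap\Y_N$ and $T\ge1$,
\begin{equation}\label{eq:local}
\left|\frac{R_T^{N,WIP}(y)}N-R^{REL}\right|\le\frac BT+2B(K+1)\,T\,e^{-2\epsilon^2N}.
\end{equation}
In particular, for $y\in\Ne$ and any increasing sequence $(N_r)$ with $y\in\Y_{N_r}$,
\[
\lim_{T\to\infty}\lim_{r\to\infty}\frac{R_T^{N_r,WIP}(y)}{N_r}=R^{REL}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} gives $D_T(y)\le2(K+1)T^2e^{-2\epsilon^2N}$. Insert this in \eqref{eq:finite}. The inner limit exists by the law of large numbers (Appendix~\ref{app:lln}), and by \eqref{eq:local} it is within $B/T$ of $R^{REL}$.
\end{proof}

\begin{remark}
The vector $\theta$ need not attract its neighborhood. Suppose that $x^*\in\Pi_1$, that $\rho<1$, and that $REL$ selects class $2$ exactly from age $2$ on. (Take, for instance, $\lambda$ slightly below $2/5$ in Appendix~\ref{app:example}.) Start class $2$ on ages $1$ and $2$ with slightly unequal masses. These masses are exchanged in every slot with $d=0$, so by Lemma~\ref{lem:key} the imbalance persists for an exponentially long time. The eigenvalue and convergence statements in~\cite[Lemmas~8 and~9]{LADP} therefore do not hold in general. Theorem~\ref{th:local} does not depend on them.
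\end{remark}

\subsection{Global asymptotic optimality}

The global result, Proposition~4 of~\cite{LADP}, is stated under the following recurrence condition from~\cite{OES}. The choice of norm in it is immaterial.

\begin{assumption}[$\Psi$]
For every $\epsilon>0$, $\limsup_{N\to\infty}m_N(\epsilon)<\infty$.
\end{assumption}

\begin{theorem}[Global optimality]\label{th:global}
Assume $\rho<1$ and let $\epsilon$ be given by \eqref{eq:eps}. For all $y\in\Y_N$, whenever $m_N(\epsilon)<\infty$,
\begin{equation}\label{eq:global}
0\le R^{REL}-\frac{R^{N,WIP}(y)}N\le B\big(m_N(\epsilon)+4K+4\big)e^{-\epsilon^2N}.
\end{equation}
In particular, under Assumption $\Psi$, $R^{N,WIP}(y)/N\to R^{REL}$ as $N\to\infty$, exponentially fast and uniformly in the initial state.
\end{theorem}

\begin{proof}
By \eqref{eq:infinite} and Lemma~\ref{lem:key}, the gap is at most $Bm_N(\epsilon)/T+2B(K+1)Te^{-2\epsilon^2N}$ for every $T$. Take $T=\lceil e^{\epsilon^2N}\rceil\le2e^{\epsilon^2N}$.
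\end{proof}

\begin{remark}
The proof in~\cite{LADP} is written for two classes with $W(s_c)\ge W^*$. It also assumes, in its Appendix~I, that $\rho<1$ and that $x^*$ is the only state of index $W^*$. Of these restrictions we have kept only $\rho<1$. When $x^*$ is the only state of index $W^*$, our proofs of \eqref{eq:local} and \eqref{eq:global} apply to any tie-breaking rule that depends only on $Y(t)$, because they use only that $H$ is served before $x^*$, and $x^*$ before $L$. Note also that the gap in \eqref{eq:global} vanishes as soon as $m_N(\epsilon)=o(e^{\epsilon^2N})$ for the single value \eqref{eq:eps}.
\end{remark}

\subsection{The case without randomization}

The restriction $\rho<1$ appears in the proofs of~\cite{LADP} but not in the statements. For completeness we settle the remaining case for two classes. The proofs are in Appendices~\ref{app:boundary} and~\ref{app:example}.

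\begin{proposition}\label{pr:boundary}
Suppose that there are two classes, that $\rho=1$ and that Assumption $\Psi$ holds. Then $R^{N,WIP}(y)/N\to R^{REL}$ as $N\to\infty$, uniformly in the initial state.
\end{proposition}

\begin{proposition}\label{pr:example}
There is a two-class system with $\rho=1$ in which every neighborhood of $\theta$ contains a rational state $y$ with the following property: $R_T^{N,WIP}(y)/N$ does not depend on $N$, and its limit as $T\to\infty$ is smaller than $R^{REL}$.
\end{proposition}

Thus the hypothesis $\rho<1$ cannot be removed from Theorem~\ref{th:local}, nor Assumption $\Psi$ from Proposition~\ref{pr:boundary}.

\section{Conclusions}

In the truncated approximation of~\cite{LADP}, when the relaxed policy randomizes, local optimality of $WIP$ and global optimality under Assumption $\Psi$ both follow from one estimate. It says that a system started near the equilibrium respects the relaxed threshold for an exponentially long time. The argument uses that a selected user restarts from a law that does not depend on its belief, so it does not apply to the exact partially observed model. As in~\cite{LADP}, Assumption $\Psi$ remains a hypothesis. Finding conditions on the channels and rewards that imply it is a natural next step.

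\appendix

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We use Hoeffding's inequality~\cite{Hoe63} in the following form: a sum of at most $N$ independent $\{0,1\}$-valued variables differs from its mean by more than $\epsilon N$ with probability at most $2e^{-2\epsilon^2N}$. Comparison with an auxiliary system is a familiar device; see the virtual arms of Hong et al.~\cite{HXCW23} and, for non-degenerate problems with a finite horizon, the budget-relaxed policies of Zhang and Frazier~\cite{ZF}.

Number the classes so that $x^*\in\Pi_1$. Put $\Pi'=\Pi\setminus\Pi_1$, $\beta=\theta(H\cap\Pi')$ and $Z^t=Y(t)-\theta$. Note that $Z^t(\Pi_1)=Z^t(\Pi')=0$.

\smallskip\noindent
\textit{Step 1: concentration.} For each user and slot, draw in advance the channel state that the user will report if selected. Give each user outside class $1$ a copy that has the same initial state and the same draws, and that is selected exactly when it is in $H$. Let $Nb(t)$ be the number of copies in $H$ at time $t$. The copies are independent Markov chains, and their transition matrix preserves the restriction of $\theta$ to $\Pi'$. A stochastic matrix does not increase $\|\cdot\|$, so $|\E b(t)-\beta|\le\|Z^0\|\le\epsilon$ for all $t$.

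Let $Nu(t)$ be the number of class-$1$ users that $WIP$ selects in slot $t$. Conditionally on the history up to this selection, $NY_{(1,k,1)}(t+1)$ is binomial with parameters $Nu(t)$ and $p_k^1$. By Hoeffding's inequality and a union bound, the inequalities
\begin{equation}\label{eq:event}
|b(t)-\beta|\le2\epsilon,\qquad\big|Y_{(1,k,1)}(t+1)-p_k^1u(t)\big|\le\epsilon\qquad(0\le t<T,\ 1\le k\le K)
\end{equation}
all hold, except on an event of probability at most $2(K+1)Te^{-2\epsilon^2N}$.

\smallskip\noindent
\textit{Step 2: induction.} We show that \eqref{eq:event} implies $d(Y(t))=0$ for all $t<T$. Let $0\le t<T$ and suppose that $d(Y(r))=0$ for all $r<t$. In those slots $WIP$ selected everybody in $H$ and nobody in $L$. Hence the users outside class $1$ agree with their copies up to and including time $t$, and
\begin{equation}\label{eq:others}
|Z^t(L\cap\Pi')|=|Z^t(H\cap\Pi')|=|b(t)-\beta|\le2\epsilon.
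\end{equation}
Class $1$ received the remaining pilots, so $u(r)=\lambda-b(r)$ for $r<t$. Similarly, stationarity and \eqref{eq:budget} give $\theta_{(1,k,1)}=p_k^1(\lambda-\beta)$. By \eqref{eq:event},
\[
|Z^r_{(1,k,1)}|\le3\epsilon\qquad(1\le r\le t).
\]

Consider a state $x=(1,k,\tau)\preceq x^*$. The states $(1,k,i)$ with $i<\tau$ lie in $L$, so their mass simply ages, both under $REL$ and under $WIP$ before time $t$. Thus $Z^{r+1}_{(1,k,i+1)}=Z^r_{(1,k,i)}$ for $i<\tau$ and $r<t$. Tracing back until we reach age $1$ or time $0$ gives $|Z^t_x|\le3\epsilon$.

There are at most $K\overline\tau$ such states. Since $s_1\succeq x^*$, they include all of $L\cap\Pi_1$. If $x^*\ne s_1$ they form the complement of $H\cap\Pi_1$ in $\Pi_1$, and if $x^*=s_1$ then $H\cap\Pi_1$ is empty. Together with \eqref{eq:others}, this gives
\[
|Z^t(L)|,\ |Z^t(H)|\le(3K\overline\tau+2)\epsilon=\min\{\rho,1-\rho\}\,\theta_{x^*}.
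\]
By \eqref{eq:budget}, $\theta(H)=\lambda-\rho\theta_{x^*}$ and $\theta(L)=1-\lambda-(1-\rho)\theta_{x^*}$. Therefore $Y(t)$ gives mass at most $\lambda$ to $H$ and at most $1-\lambda$ to $L$, that is, $d(Y(t))=0$.\qed

\subsection{The limit over a fixed horizon}\label{app:lln}

In system state $y$, $WIP$ selects the mass $\min\{y_x,(\lambda-\sum_{x'\succ x}y_{x'})_+\}$ in state $x$. Hence the reward per user in a slot, and the expected next system state $\Phi(y)$, are continuous functions on the compact set $\Y$ that do not depend on $N$. Given $Y(t)$, each coordinate of $Y(t+1)$ has variance at most $1/N$. By induction on $t$ and the uniform continuity of $\Phi$,
\begin{equation}\label{eq:lln}
\lim_{N\to\infty}\ \max_{y\in\Y_N}\E_y\|Y(t)-\Phi^t(y)\|=0\qquad\text{for every fixed }t.
\end{equation}
In particular, the inner limit in Theorem~\ref{th:local} exists.

\subsection{Proof of Proposition~\ref{pr:boundary}}\label{app:boundary}

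We show that $d$ stays small along trajectories of $\Phi$ that start near $\theta$. The tool is a maximum principle for the cumulative number of pilots given to one class. A related comparison of extreme values appears in~\cite{KAM}.

Since $\rho=1$, we have $\Phi(\theta)=\theta$, $\theta(L)=1-\lambda$ and $d(y)\le|y(L)-\theta(L)|$. Let $L'$ be obtained from $L$ by deleting any class $\Pi_c$ that is wholly contained in $L$. Then $L'=\{(c,k,\tau):\tau\le\Gamma_{c,k}\}$ for some integers $0\le\Gamma_{c,k}\le\overline\tau$, and $(y-\theta)(L\cap\Pi_c)=(y-\theta)(L'\cap\Pi_c)$ for $y\in\Y$. With $\alpha_c=\theta(\Pi_c\setminus L)$ we have $\alpha_1+\alpha_2=\lambda$, and $\theta_{(c,k,\tau)}=p_k^c\alpha_c$ on $L'$.

Let $y^t=\Phi^t(y)$, let $u_c(t)$ be the class-$c$ mass selected in $y^t$, and put
\[
U(t)=\sum_{r=0}^t\big(u_1(r)-\alpha_1\big)=-\sum_{r=0}^t\big(u_2(r)-\alpha_2\big).
\]
Fix $\kappa>0$ such that every positive entry of $\theta$ is at least $2\kappa(|\Pi|+1)$. By continuity there is $\epsilon>0$ such that, for $y\in\Ne$ and $0\le t\le\overline\tau$,
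\begin{equation}\label{eq:stable}
|U(t)|\le\kappa,\qquad|y^t_x-\theta_x|\le2\kappa\quad(x\in L').
\end{equation}
We claim that \eqref{eq:stable} holds for all $t$. Let $t>\overline\tau$ and assume it at all earlier times.

At those times the mass selected in $L$ is at most $2\kappa|\Pi|$. If $x$ and $x^+$ lie in $L'$ and $\theta_x>0$, then $\theta_{x^+}=\theta_x$, so the higher state $x^+$ holds at least that much mass and nothing is selected in $x$. It follows that
\[
y^t_{(c,k,\tau)}=p_k^c\,u_c(t-\tau)\qquad\text{on }L',
\]
both sides being zero when $p_k^c=0$. Since $|u_c(r)-\alpha_c|=|U(r)-U(r-1)|\le2\kappa$ for $1\le r<t$, the second bound in \eqref{eq:stable} holds at time $t$. It also follows that
\[
G_c:=u_c(t)-y^t(\Pi_c\setminus L)
=u_c(t)-\alpha_c+(y^t-\theta)(L'\cap\Pi_c)
=\sum_kp_k^c\sum_{\tau=0}^{\Gamma_{c,k}}\big(u_c(t-\tau)-\alpha_c\big).
\]
With $M_c=\sum_kp_k^c\,U(t-\Gamma_{c,k}-1)\in[-\kappa,\kappa]$, this reads $G_1=U(t)-M_1$ and $G_2=M_2-U(t)$. Now $WIP$ selects either everything outside $L$ or nothing in $L$. Accordingly, $G_1$ and $G_2$ are both nonnegative or both nonpositive. So $U(t)$ lies between $M_1$ and $M_2$, which proves the claim.

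Thus $d(\Phi^t(y))\le2\kappa|\Pi|$ for all $t$ and all $y\in\Ne$. By \eqref{eq:lln} and \eqref{eq:infinite}, for every $T$,
\[
\limsup_{N\to\infty}\ \max_{y\in\Y_N}\left(R^{REL}-\frac{R^{N,WIP}(y)}N\right)\le\frac BT\limsup_{N\to\infty}m_N(\epsilon)+2B\kappa|\Pi|.
\]
Let $T\to\infty$, using Assumption $\Psi$, and then $\kappa\to0$.\qed

\subsection{Proof of Proposition~\ref{pr:example}}\label{app:example}

Take $K=2$, $p_k^c=1/2$, $\overline\tau=4$, $(\delta_1,\delta_2)=(3/5,2/5)$ and $\lambda=2/5$. Let the loss at age $\tau$ be $\tau$ in class $1$ and $6(\tau-1)$ in class $2$. By \eqref{eq:index}, the indices at ages $1,2,\ldots$ are $1,3,6,10,15$ in class $1$ and $0,12,\ldots$ in class $2$. So $REL$ selects class $1$ from age $3$ on and class $2$ from age $2$ on, with $W^*=6$ and $\rho=1$.

List the masses by age, in units of $1/5$. The vector $\theta$ is $(1,1,1,0)$ in class $1$ and $(1,1)$ in class $2$. For rational $h\in(0,1)$, $WIP$ alternates deterministically between the following two rows.
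\[
\begin{array}{cc|cc}
\text{class 1}&\text{class 2}&\text{selected in class 1}&\text{selected in class 2}\\\hline
(1+h,\,1-h,\,1,\,0)&(1-h,\,1+h)&(0,\,0,\,1-h,\,0)&(0,\,1+h)\\
(1-h,\,1+h,\,1-h,\,h)&(1+h,\,1-h)&(0,\,h,\,1-h,\,h)&(0,\,1-h)
\end{array}
\]
Let $y$ be the first row, with each age split equally between the two values of $k$. Then $\|y-\theta\|=4h/5$. Rewards depend only on class, age and action, so the reward per user does not depend on $N$. The only action with $\Delta>0$ is the selection of class-$1$ users of age $2$, for which $\Delta=1$. It concerns a fraction $h/5$ of the users in every second slot. By \eqref{eq:identity}, $R_T^{N,WIP}(y)/N\to R^{REL}-h/10$, and $h$ can be arbitrarily small.\qed

\end{document}
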